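\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Polynomial Effective Capacity of Gated Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what gated linear networks of polynomial size are guaranteed to learn when each neuron minimises only its own logarithmic loss. We consider networks with the usual clipping of probabilities, whose contexts may read random bits. Any polynomial-time statistical query algorithm can be compiled into the fixed contexts of such a network, so that online gradient descent, run at all neurons at once, matches the loss of the algorithm after polynomially many examples. The one condition on the data is that some function on a given polynomial-size list has non-negligible covariance with the label. Conversely, local optimality guarantees success only on problems that are learnable by statistical queries and meet this condition. For a known input distribution the condition is automatic, so local convex learning is exactly as powerful as statistical query learning.
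\end{abstract}

\section{Introduction}

This paper studies how much a deep network loses by giving up backpropagation. Gated linear networks (GLNs) were introduced by \citet{V17} as a generalisation of the PAQ compressors. Every neuron predicts the label from the predictions of the layer below, using a weight vector selected by a fixed context function. Each neuron solves its own convex problem, and none is told whether its output was useful to another.

\citet{V17} proved that this suffices to learn any bounded measurable function in the limit of infinite size and data. They called what training is guaranteed to reach the \emph{effective capacity}, and noted two limitations. First, nearest neighbours is universal in the same sense, so the real goal is a finite-time guarantee for useful classes. Second, effective capacity can be far smaller than capacity, because selfish neurons fail to coordinate even on exclusive-or. GLNs have since been described as giving up feature learning in exchange for fast online adaptation \citep{V21}.

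We show that, up to polynomial factors, the exclusive-or failure is the only price of locality. Once a single context is slightly correlated with the label, selfish neurons can be made to carry out any efficient statistical query (SQ) algorithm. This includes gradient descent on any efficiently computable model, provided it tolerates inverse-polynomial errors in its bounded gradients.

\subsection{Related Work}

\subsubsection{Gated networks}
\citet{V17} bound the regret of a single neuron, but their guarantee for a network is asymptotic. \citet{V21} outline, without proof, how a rate of convergence to the best locally learnable approximation might be obtained. This leaves open how good that approximation is. Other theory concerns gated networks fitted to a global loss \citep{Lippl,Saxe,Li}.

\subsubsection{Networks of selfish predictors}
\citet{KRR} study agents that regress the label on a few features and on the predictions of their parents. Logistic versions, optimal rates in the depth and optimal graphs are now known \citep{Ba,Bb,Bc,Pal}. In these works the benchmark is the best linear model over fixed features. Layer-wise training is known to go beyond such models on particular classes, including tree-structured circuits with locally correlated gates \citep{MS} and staircase polynomials \citep{stair}.

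\subsubsection{Simulation theorems}
The SQ model is due to \citet{Kearns}. The closest results in spirit are those of \citet{AS} and \citet{AKMSS}. They show that backpropagation on a designed network simulates general learning algorithms, and that with large batches and limited precision it is equivalent to SQ learning. Their programs are stored in the wiring and initial weights, and are driven by a global gradient. Our networks are fully connected, start from arbitrary equal weights and have no global gradient. \citet{Feldman} proved a simulation theorem of a related kind for evolvability, and \citet{MYSS} showed that SQ learnability requires weak approximation by fixed features.

\subsection{Contribution}
Our contributions are:
\begin{itemize}
\item a simulation of every efficient SQ algorithm by a polynomial-size GLN, given one weakly correlated context;
\item a proof that simultaneous online gradient descent trains these networks in one pass over polynomially many examples, although their depth is polynomial;
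\item a converse, which yields an exact description of effective capacity at polynomial size;
\item as consequences, an exponential separation between GLNs and linear models over fixed features, and SQ learnable problems on which local optimality gives no guarantee.
\end{itemize}

\subsection{Paper Outline}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:results} states the theorems and their applications, and Section~\ref{sec:construction} describes the network. The proofs are in the appendices.

\section{Gated Linear Networks}\label{sec:model}

\subsection{Notation}
Examples $(z,x)\in\{\pm1\}^d\times\{0,1\}$ are drawn independently from a distribution $P$. Let $\sigma(y)=1/(1+e^{-y})$, with inverse $\logit$, and note that $e^{-|y|}/4\le\sigma'(y)\le1/4$. The logarithmic loss of predicting $\sigma(y)$ is $\ell(y,x)=\log(1+e^y)-xy$, whose derivative in $y$ is $\sigma(y)-x$. A real-valued hypothesis $h$ has loss $\cL(h)=\E\,\ell(h(z),x)$. The infimum of this loss over constants is the entropy of the label, denoted $H(P)$. Boolean functions take values in $\{\pm1\}$, and $\norm{\cdot}$ is the Euclidean norm.

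\subsection{Model}
The side information of an example is $(z,\xi)$, where the \emph{tag} $\xi$ is a fresh string of fair bits, independent of $(z,x)$. Each neuron has a fixed context function of the side information with finitely many values. A \emph{cell} $C$ is a neuron together with one of these values. We also write $C$ for the event that the neuron has this context. Each cell owns a weight vector $w_C$ with entries in $[-b,b]$.

We work with logits. Layer $i$ outputs a vector $u_i$ whose coordinate $u_{i0}=1$ is the bias. There are no base predictors, so $u_0=(1)$. If neuron $k$ of layer $i$ is in cell $C$, then
\[
y_{ik}=w_C\cdot u_{i-1},\qquad u_{ik}=[y_{ik}],\qquad\text{where } [y]=\max\{-B,\min\{B,y\}\}.
\]
Thus probabilities are clipped to $[\sigma(-B),\sigma(B)]$ before being passed on, as in the regret bound of \citet{V17}. Both $b$ and $B$ are positive integers. The last layer $L$ has one neuron, and the loss of a full set of weights $W$ is $\cL(W)=\E\,\ell(y_{L1},x)$.

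\subsection{Local Learning}
A cell $C$ in layer $i$ has the convex local loss
\[
\cL_C(w)=\E[\one_C\,\ell(w\cdot u_{i-1},x)],
\]
which depends on the weights of earlier layers. \emph{Online gradient descent} (OGD) updates all cells in every round $t$ by
\[
w_C^{(t+1)}=\Pi\Big(w_C^{(t)}-\eta_t\one_C\big(\sigma(w_C^{(t)}\cdot u_{i-1})-x_t\big)u_{i-1}\Big),\qquad \eta_t=\eta/\sqrt t,
\]
where $\Pi$ clips each entry to $[-b,b]$. We assume that all cells of a layer start from the same vector, which is otherwise arbitrary. This covers both initialisations recommended by \citet{V17}.

\begin{definition}
$W$ is a \emph{$\kappa$-equilibrium} if every cell satisfies $\cL_C(w_C)\le\min_w\cL_C(w)+\kappa$, the minimum being over the weight box.
\end{definition}

A $0$-equilibrium is obtained by minimising layer by layer. The second part of the next proposition adapts the convergence argument of \citet{V17}, and shows that equilibria describe what local learning reaches. The proof is in Appendix~\ref{app:prop}.

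\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item If $w^\circ$ minimises $\cL_C$ over the box, then for all $w$ in the box
\[
\E\big[\one_C([w\cdot u_{i-1}]-[w^\circ\cdot u_{i-1}])^2\big]\le8e^{2B}\big(\cL_C(w)-\cL_C(w^\circ)\big).
\]
\item If every cell uses a no-regret algorithm and $W^\circ$ is a $0$-equilibrium, then $\frac1n\sum_{t\le n}\E\,\cL(W^{(t)})\to\cL(W^\circ)$.
\end{enumerate}
\end{proposition}

\subsection{Statistical Queries}
An SQ algorithm with tolerance $\tau\in(0,1)$ adaptively submits Boolean circuits $\phi(z,x)$ to an oracle. A \emph{valid} oracle answers within $\tau$ of $\E\phi$. Bounded real-valued queries reduce to Boolean ones by querying their binary digits. The algorithm may be randomised, always halts within its running time $T$, and outputs a circuit computing a hypothesis $h$ in binary. It \emph{achieves loss $\lambda$ with confidence $1-\delta$} if $\Pp(\cL(h)\le\lambda)\ge1-\delta$ for every valid oracle.

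\section{Effective Capacity at Polynomial Size}\label{sec:results}

Call a Boolean function $g$ a \emph{$\gamma$-hint} for $P$ if $|\Cov(g(z),x)|\ge\gamma$. In the exclusive-or example of \citet{V17}, no context is a hint. Our main theorem says that one hint is enough.

\begin{theorem}[Simulation]\label{thm:sim}
Let $\cA$ be an SQ algorithm with running time $T\ge d$ and tolerance $\tau$. Let $\cG$ be a list of Boolean circuits of total size at most $T$, and let $\gamma,\eps,\delta\in(0,1)$. Write $\poly$ for a fixed polynomial in $T,1/\tau,1/\gamma,1/\eps,1/\delta$. There are $\kappa\ge1/\poly$ and a random GLN of size $\poly$, sampled in time $\poly$ and with $b=B=O(\log\poly)$, that have the following property.

Let $P$ be any distribution for which $\cG$ contains a $\gamma$-hint and on which $\cA$ achieves loss $\lambda$ with confidence $1-\delta$. Then with probability at least $1-3\delta$ over the network:
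\begin{enumerate}
\item Every $\kappa$-equilibrium $W$ has $\cL(W)\le\lambda+\eps$.
\item For every $\eta>0$ there is $n_0\le(\poly\cdot(\eta+1/\eta))^{O(1)}$ such that OGD satisfies
\[
\frac1n\sum_{t=1}^n\E\,\cL(W^{(t)})\le\lambda+\eps\qquad\text{for all }n\ge n_0.
\]
\end{enumerate}
\end{theorem}

To state the converse, define a \emph{problem} to be a set of distributions for each $d$, together with a benchmark $\cL^*(P)$, such as the Bayes loss or the least loss in a class. An \emph{efficient} procedure receives $(d,\eps,\delta)$, may be randomised, and runs in time polynomial in $d,1/\eps,1/\delta$. We require $1/\tau$, $1/\gamma$, $1/\kappa$, $b$, $B$ and the number of cells to be polynomially bounded as well.

\begin{definition}
A problem
\begin{itemize}
\item is \emph{effectively learnable} if an efficient procedure outputs a GLN and $\kappa$ such that, for each $P$, with probability $1-\delta$ every $\kappa$-equilibrium has loss at most $\cL^*(P)+\eps$;
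\item is \emph{SQ learnable} if an efficient SQ algorithm achieves loss $\cL^*(P)+\eps$ with confidence $1-\delta$ for each $P$;
\item \emph{has hints} if an efficient procedure outputs $\gamma$ and a list of circuits that, for each $P$ with $H(P)>\cL^*(P)+\eps$, contains a $\gamma$-hint with probability $1-\delta$.
\end{itemize}
The first and third procedures have no access to data.
\end{definition}

\begin{theorem}[Capacity]\label{thm:cap}
A problem is effectively learnable if and only if it is SQ learnable and has hints.
\end{theorem}

\begin{corollary}\label{cor:fixed}
Suppose that for each $d$ all distributions in a problem have the same law of $z$, and that this law can be sampled in polynomial time. Then the problem is effectively learnable if and only if it is SQ learnable.
\end{corollary}

Theorem~\ref{thm:sim} is proved in Appendix~\ref{app:sim}, and the other two results in Appendix~\ref{app:cap}.

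\paragraph{Interpretation}
The network in Theorem~\ref{thm:sim} is chosen before any data are seen. It is not told which member of $\cG$ is a hint, nor the sign of the covariance. The hint need not help $\cA$ at all. Its role is to give each neuron a reason to care about its weights.

Part (1), with Proposition~\ref{prop:basic}, shows that every no-regret rule succeeds in the limit. Part (2) is a finite-time guarantee for the original rule, with no freezing of layers and no special initialisation. In coding terms, the expected code length of the first $n$ labels is at most $n(\lambda+\eps)$ nats.

\paragraph{Applications}
The claims below are proved in Appendix~\ref{app:examples}.
\begin{itemize}
\item (\emph{Hints are needed}) Fix an unknown non-empty $S\subseteq\{1,\dots,d\}$. The input consists of a uniform index $j$, a bit $e$ saying whether $j\in S$, and a uniform $a\in\{\pm1\}^d$. The label is given by $2x-1=\prod_{k\in S}a_k$, and the benchmark is $0$. This problem is SQ learnable but not effectively learnable.
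\item (\emph{Feature learning}) Now append one input bit that equals $2x-1$ with probability $0.51$, independently of the rest. A polynomial-size GLN trained by OGD reaches loss $\eps$ in polynomial time, for every $S$. In contrast, fix any $k$ features. The best linear combination of them that is bounded by $\Lambda$ has loss at least $0.69-\Lambda\sqrt{k/(2^d-1)}$ on average over $S$. \citet{DM} proved a separation of this type for backpropagation.
\item (\emph{Unknown distributions}) Decision lists under arbitrary input distributions are SQ learnable, but not effectively learnable.
\end{itemize}

Three remarks delimit the results.

\begin{remark}[Tags]
Tags carry no information about the label, and can be replaced by hashing when inputs rarely repeat. Fix a horizon $n$ and let $\xi$ be an $n$-wise independent hash of $z$. If no input has probability above $p$, the first $n$ examples are within total variation distance $n^2p$ of examples with fresh tags. Part (2) of Theorem~\ref{thm:sim} then holds at this horizon, in expectation over the hash, with an extra term $n^2p\cdot\poly$.
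\end{remark}

\begin{remark}[Clipping and contexts]
The construction relies on clipping to evaluate Boolean circuits, and we do not characterise unclipped networks. Each context reads $O(\log\poly)$ tag bits, at most one input bit, and the value of one member of $\cG$. The contexts are designed for $\cA$, and the polynomials are large. We make no claim about random half-space contexts.
\end{remark}

\begin{remark}[Scope of the converse]
Theorem~\ref{thm:cap} describes what follows from local optimality at inverse-polynomial precision. It does not exclude that a particular optimiser does better by exploiting its own noise.
\end{remark}

\section{Programming a Network Through Its Contexts}\label{sec:construction}

A neuron will not compute an intermediate quantity merely because a later neuron needs it. We therefore reserve a small fraction of the examples as \emph{lessons}. The contexts select lessons, using the hint, so that the best way for a neuron to predict their labels is to adopt weights of our choosing. The same weights are then applied to the other examples in its cell, where they carry out one step of a computation.

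These other examples must be too few to outweigh the lessons. We split them into $N$ \emph{buckets} and give each bucket its own copy of the computation. This multiplies the width by $N$, and the main difficulty is to show that the extra inputs do not cancel the gain.

\subsection{Preparing the Hint}
Repeat members of $\cG=(g_1,\dots,g_J)$ so that $J$ is a power of two, and let $J'$ be the least power of two with $J'\ge1/\delta$. When sampling the network, draw $n_1,\dots,n_J$ independently and uniformly from $\{1,\dots,J'\}$. Define $g(z,\xi)$ as follows: use the tag to pick $j$ uniformly, then return $g_j(z)$ with probability $n_j/J'$ and $1$ otherwise. We have $\Cov(g,x)=\sum_jn_j\Cov(g_j,x)/(JJ')$. If $g_j$ is a $\gamma$-hint, then given the other draws at most one value of $n_j$ violates
\[
|\Cov(g,x)|\ge\gamma_0:=\gamma/(2JJ').
\]
So this inequality holds with probability at least $1-\delta$, and we assume it from now on. Let $b=B$ be the least power of two that is at least $\max\{4,\log(6/\gamma_0),\log(8/\eps)\}$. Then $e^B\le\poly$.

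Using further tag bits, let $\tilde g$ equal $g$ with probability $1/2$ and a fair sign otherwise. Define
\[
s_0=\logit\Pp(x=1),\qquad s_\pm=\logit\Pp(x=1\mid\tilde g=\pm1).
\]
These numbers are unknown to the designer, but they satisfy
\begin{equation}\label{eq:s}
|s_0|,|s_+|,|s_-|\le B,\qquad4\gamma_0\le|s_+-s_-|\le2\log3.
\end{equation}
Indeed, $|\Cov(g,x)|\le2\operatorname{Var}(x)$ gives $|s_0|\le\log(2/\gamma_0)$. Since $\Pp(\tilde g=1\mid x)\in[1/4,3/4]$, Bayes' rule gives $|s_\pm-s_0|\le\log3$. Finally, $\gamma_0/2\le|\Cov(\tilde g,x)|\le|\sigma(s_+)-\sigma(s_-)|/2$.

\subsection{Programs}
A \emph{program} is a layered circuit whose input bits are $z$ and two fair signs $\omega_1,\omega_2$ from the tag. The value of a unit is the clipped value of one of these formulas:
\begin{center}
\begin{tabular}{ll}
load$(e)$ & $s_e$, where $e$ is a fixed sign, an input bit or a negated input bit\\
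copy & $u_1$\\
add & $u_1+u_2-u_3$\\
mean & $(u_1+u_2+u_3-u_4)/2$\\
probe & $u_3+\theta(u_1-u_2)/2$
\end{tabular}
\end{center}
The arguments are distinct units of the previous layer. When discussing one unit, we always number its arguments from $1$. Each probe has its own real parameter $\theta$, which will be set by the data.

A \emph{$\zeta$-run} is a choice of the parameters and an evaluation of the program in which each formula is perturbed by at most $\zeta$ before clipping. The perturbations may be arbitrary functions of the side information. Given a run of the earlier layers, the \emph{slope} of a probe is the non-decreasing function
\[
F(\theta)=\E\Big[\Big(\sigma\big(u_3+\theta\tfrac{u_1-u_2}2\big)-x\Big)\tfrac{u_1-u_2}2\Big].
\]
The next lemma is proved in Appendix~\ref{app:compile}.

\begin{lemma}\label{lem:compile}
There are $\rho,\zeta\in[1/\poly,1/2]$ and a random program, sampled in time $\poly$ without knowledge of $P$, with the following property. Suppose that \eqref{eq:s} holds and $s_+>s_-$. With probability at least $1-2\delta$, each probe has a number $\theta^*\in[-\log3,\log3]$ such that:
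\begin{enumerate}
\item For any $\zeta$-run of the layers below $i$ in which all probes have $|\theta-\theta^*|\le\rho$, each probe in layer $i$ has $F(\theta^*+\rho/2)\ge B\zeta$ and $F(\theta^*-\rho/2)\le-B\zeta$.
\item For any $\zeta$-run in which all probes have $|\theta-\theta^*|\le\rho$, the logit $\sum_j2^{-j}o_j$ has loss at most $\lambda+\eps/4$. Here $o_1,o_2,\dots$ are the values of designated units in the last layer.
\end{enumerate}
\end{lemma}

Since the sign of $s_+-s_-$ is unknown, we place beside this program a mirror image in which load$(e)$ is replaced by load$(-e)$. The lemma applies to one of the two halves, which we call \emph{active}. Let the combined program have $D$ layers of $M$ units each.

\subsection{Architecture}
The network has $D$ hidden layers. Each consists of $N$ \emph{blocks}, and each block has one neuron for every unit in that layer of the program. Thus $K=NM+1$ bounds the length of all weight vectors. The value of $N$ is fixed in \eqref{eq:params}.

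\paragraph{Tags}
Let $\pi$ be the largest power of two with $D\pi\le\eps/4$. Besides the bits used above, the tag specifies four independent items.
\begin{itemize}
\item A \emph{role}. This is lesson $i$ with probability $\pi$, for each $i\le D$. Otherwise it is one of $N$ equally likely buckets. Each bucket has probability between $1/(2N)$ and $1/N$.
\item A fair \emph{coin}.
\item A \emph{slot}, uniform in $\{1,\dots,8\}$.
\item A \emph{pattern} $v\in\{\pm1\}^{NM}$. Draw a fair sign $v_\star$, and let the $v_k$ independently equal $v_\star$ with probability $3/4$. Each $v_k$ is then a fair sign.
\end{itemize}

\paragraph{Cells}
A hidden neuron has three \emph{signal} cells, labelled $+,-,0$. It has one \emph{working} cell, or two labelled $+,-$ if its unit is a load. It also has an \emph{idle} cell for each block other than its own, and one \emph{spare} cell. Its signal and working cells are given distinct slots. Each of them has an acceptance rule and a target vector $w^*$.
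\begin{itemize}
\item A cell labelled $e\in\{+,-\}$ accepts if $\tilde g=e$, and a cell labelled $0$ always accepts. The target has bias weight $s_e$ or $s_0$ respectively, and all other weights zero.
\item A copy, add or mean cell with formula $A$ accepts if $\tilde g=A(v)$, where $A$ is applied to the pattern bits of its arguments. The target puts the coefficients of $A$ on those arguments, in the neuron's own block, and is zero elsewhere.
\item A probe cell accepts if $v_1=v_2$ and $\tilde g=v_3$. The target is the basis vector $\mathbf e_3$ of its third argument.
\end{itemize}
Targets are used only in the analysis.

\paragraph{Contexts}
Neuron $k$ of layer $i$, belonging to block $m$, routes examples as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Example & Cell\\\hline
bucket $m$ & working cell (for load$(e)$, the one labelled by the value of $e$)\\
bucket $m'\ne m$ & idle cell $m'$\\
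lesson $j\ge i+2$ & signal cell $0$\\
lesson $i+1$ & signal cell $v_k$ on heads, signal cell $g$ on tails\\
lesson $i$, heads & the cell owning the slot, if there is one and it accepts\\
anything else & spare cell\\\hline
\end{tabular}
\end{center}
The output neuron has one cell for each bucket and one for all lessons.

\subsection{The Restoring Force}
Suppose that the signal cells of layer $i-1$ are at their targets. On lesson $i$ with heads, that layer then outputs
\[
\bar u=(1,s_{v_1},\dots,s_{v_{NM}}).
\]
The coefficients of copy, add and mean sum to one, so these formulas commute with the affine map $\pm1\mapsto s_\pm$. On an accepted lesson we therefore have $w^*\cdot\bar u=s_{A(v)}=s_{\tilde g}$. Let $C^{\rm les}$ be the part of a cell in layer $i$ that consists of lesson $i$. Since $v$ is independent of $(\tilde g,x)$, every signal and working cell satisfies
\begin{equation}\label{eq:teach}
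\E[x\mid v,C^{\rm les}]=\sigma(w^*\cdot\bar u).
\end{equation}
For a probe, $\bar u_1=\bar u_2$ on $C^{\rm les}$. Its lessons thus leave the direction $\mathbf e_1-\mathbf e_2$ to be decided by the bucket.

Let $Q$ be the orthogonal projection with kernel spanned by $\mathbf e_1-\mathbf e_2$ for a probe cell, and the identity for the other signal and working cells. The \emph{residual} of a weight vector $w$ is $\Delta=Q(w-w^*)$. For a probe we put $\theta=w_1-w_2$, so that
\[
w=w^*+\tfrac\theta2(\mathbf e_1-\mathbf e_2)+\Delta.
\]
With the absolute constant $c$ of Lemma~\ref{lem:coercive}, set $q_1=c\pi\gamma_0^2/B^2$ and $q_2=\sigma'(B+1)q_1$. Neither depends on $N$. Let $N$ be the least power of two satisfying the first inequality below, and define
\begin{equation}\label{eq:params}
\begin{gathered}
N\ge\frac{512B^4M^2}{q_2^2\zeta^2},\qquad r_1=\frac{\zeta}{B\sqrt K},\qquad\nu=\frac{q_2r_1^2}{16B},\\
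r_0=\frac{\nu}{B\sqrt K},\qquad\beta=\min\Big\{\frac{q_2r_0^2}{16},\frac{\rho\zeta}N\Big\}.
\end{gathered}
\end{equation}
All these numbers lie between $1/\poly$ and $\poly$. The \emph{radius} $r$ of a cell is $r_0$ for signal cells and $r_1$ for working cells.

A layer is \emph{settled} if all its signal and working cells have $\norm\Delta\le r$ and all its active probes have $|\theta-\theta^*|\le\rho$. Inputs have norm at most $B\sqrt K$. In a settled layer, signal cells therefore output their target value to within $\nu$, and working cells evaluate their formula to within $\zeta$.

Layer $i$ \emph{agrees} if for each $m$ there is a random variable $G\in[-B,B]$ with
\begin{equation}\label{eq:agree}
\sum_{k\ge1,\ k\notin\text{block }m}\E\big[\,|u_{ik}-G|\ \big|\ \text{bucket }m\big]\le1.
\end{equation}
We have no control over what idle cells predict. But they all solve the same problem, so they predict nearly the same thing. This is what allows the width to grow with $N$.

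\begin{lemma}\label{lem:force}
Suppose that the hidden layers below $i$ are settled and agree. Let $C$ be a signal or working cell in layer $i$, and let $w$ be any point of its box.
\begin{enumerate}
\item If $\norm\Delta\ge r/2$, then $\nabla\cL_C(w)\cdot\Delta\ge\beta$.
\item If $C$ is an active probe, $\norm\Delta\le r_1$ and $|\theta-\theta^*|\ge\rho/2$, then
\[
(\theta-\theta^*)\,\nabla\cL_C(w)\cdot(\mathbf e_1-\mathbf e_2)\ge\beta.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:force}. The radii are the same in every layer, so errors do not compound with depth.

\section{Conclusion}
At polynomial size, the effective capacity of clipped GLNs consists of the SQ learnable problems that have hints, and ordinary online gradient descent attains it. Fixed gates and purely local convex losses therefore do not prevent feature learning. It remains open how much of this power survives without clipping, and whether the contexts used in practice exploit any of it.

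\appendix

\section{Proof of Proposition~\ref{prop:basic}}\label{app:prop}

Part (1): Put $y=w\cdot u_{i-1}$ and $y^\circ=w^\circ\cdot u_{i-1}$. The quantity
\[
\ell(y,x)-\ell(y^\circ,x)-(\sigma(y^\circ)-x)(y-y^\circ)
\]
is the relative entropy between Bernoulli laws with means $\sigma(y^\circ)$ and $\sigma(y)$. By Pinsker's inequality it is at least $2(\sigma(y)-\sigma(y^\circ))^2$. Optimality of $w^\circ$ gives $\E[\one_C(\sigma(y^\circ)-x)(y-y^\circ)]\ge0$. The claim follows from $|[y]-[y^\circ]|\le4e^B|\sigma(y)-\sigma(y^\circ)|$.

\medskip\noindent
Part (2): Let $u_i^\circ$ and $\cL_C^\circ$ be the outputs and local losses under $W^\circ$. Suppose that $\sum_{t\le n}\E\norm{u_{i-1}^{(t)}-u^\circ_{i-1}}_1=o(n)$, which is trivial for $i=1$. As $\ell$ is $1$-Lipschitz, replacing $u^{(t)}_{i-1}$ by $u^\circ_{i-1}$ changes the expected cumulative loss of any sequence of weights by $o(n)$. Sublinear regret therefore gives
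\[
0\le\sum_{t\le n}\E\big[\cL_C^\circ(w_C^{(t)})-\cL_C^\circ(w_C^\circ)\big]=o(n)
\]
for each cell in layer $i$. Part (1) and Cauchy--Schwarz give the hypothesis for layer $i$. Summing the display over the cells of the last layer completes the proof. \qed

\section{Proof of Lemma~\ref{lem:compile}}\label{app:compile}

We first describe the program without perturbations. We allow arguments to repeat and to come from any earlier layer. Inserting copies removes both liberties at polynomial cost, and loads pad the layers to equal width.

\paragraph{Comparison}
Two add units compute the map $(u,u')\mapsto([2u-u'],[2u'-u])$. If $u>u'$, then either the result is $(B,-B)$ or the gap at least doubles. So $\lceil\log_2(2B/\alpha_0)\rceil$ steps turn any pair with $|u-u'|\ge\alpha_0$ into $\operatorname{sign}(u-u')\,(B,-B)$. We always append one more step and call its two units \emph{restored}. Their values before clipping are $\pm3B$.

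\paragraph{Boolean circuits}
Represent a bit $e$ by the value $eB$. Comparing load$(e)$ with load$(-e)$ produces the input bits and both constants, by \eqref{eq:s}. Add units compute $[B+(-B)-eB]=-eB$ and $[eB+e'B-B]=\min\{e,e'\}B$, which are negation and conjunction. After each gate we compare its output with the negation of its output. Every Boolean circuit is thus evaluated with all its bits restored.

\paragraph{Numbers}
A mean unit with $u_3=u_4$ averages two values. Averaging two bits gives $eB$ for any digit $e\in\{-1,0,1\}$. Starting from $0$ and averaging in $e_kB,\dots,e_1B$ in turn gives $B\sum_{j\le k}2^{-j}e_j$. Hence any multiple of $B2^{-k}$ in $(-B,B)$, given in binary, becomes the value of a unit after $O(k)$ steps.

\paragraph{Probes}
Let $\psi\in\{\pm1\}$ and $\chi\in\{-1,0,1\}$ be computed by a circuit, and give a probe the arguments $(\psi,-\psi,\psi\chi)$. For $|\theta|\le2$ its value is $\psi(\chi+\theta)$, and
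\[
2F(\theta)=\E\tanh\frac{\chi+\theta}2-\E[\psi(2x-1)],\qquad F'(\theta)\ge\sigma'(3)>\frac1{25}.
\]
Let $\theta^*$ be the root of $F$. For a Boolean function $f(z)$ we use two kinds of probe.
\begin{itemize}
\item Take $\chi=0$. Let $\psi=f(z)$ if $\omega_1=1$ and $\psi=\omega_2$ otherwise. Then $\E[f(z)(2x-1)]=2\tanh(\theta^*/2)$.
\item Take $\chi=f(z)$ and $\psi=\omega_2$. The identity $\tanh a\pm\tanh a'=\sinh(a\pm a')/(\cosh a\cosh a')$ gives $\E f=-\sinh\theta^*/\sinh1$.
\end{itemize}
In both cases $|\theta^*|\le\log3$, and the expectation is a $4$-Lipschitz function of $\theta^*$ on $[-2,2]$.

\paragraph{Answering queries}
Write $\phi_x=\phi(\cdot,x)$. As in \citet{BF},
\[
2\,\E\phi=\E\phi_1+\E\phi_0+\E[\phi_1(2x-1)]-\E[\phi_0(2x-1)].
\]
Let $\alpha$ be the largest power of two with $\alpha\le\tau/16$. Knowing four roots to within $\alpha$ determines $\E\phi$ to within $\tau/2$, so a circuit of size $\poly$ can compute a valid answer from them.

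We round each root down to a randomly shifted grid, a device also used for replicable queries \citep{ILPS}. Let $\rho$ be the largest power of two with $4\rho/\alpha\le\delta/(4T)$. Each probe gets the grid $(a+\alpha\mathbb Z)\cap[-2,2]$, with $a$ independent and uniform among the multiples of $4\rho$ in $[0,\alpha)$. For fixed shifts, rounding the exact roots defines a valid oracle. Run $\cA$ against this oracle. This defines the numbers $\theta^*$ and a hypothesis $h$, and $\cL(h)\le\lambda$ with probability at least $1-\delta$. We pad with dummy queries so that there are exactly $T$.

Each root is determined by the coins of $\cA$ and the shifts of earlier queries. At most one value of its own shift puts a grid point at distance less than $2\rho$ from it. So with probability at least $1-\delta$, all $4T$ roots are at distance at least $2\rho$ from their grids. Assume that both events hold.

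The program has the coins and shifts built in. From the bits of the previous answers it computes the next query, evaluates it at $z$, and feeds four probes. For each grid point $t$ it compares the value of a probe with the number $\psi(\chi+t)$, using $\alpha_0=\rho$, and multiplies the resulting bit by $\psi$. If $|\theta-\theta^*|\le\rho$, this gives $\operatorname{sign}(\theta^*-t)$ on every input. By induction the program reproduces the interaction above.

Finally it computes bits $h_j(z)$ such that $B\sum_j2^{-j}h_j$ is within $\eps/8$ of $[h]$, and outputs them as restored units. Clipping increases the loss by at most $e^{-B}\le\eps/8$. The resulting loss is therefore at most $\lambda+\eps/4$.

\paragraph{Perturbations}
Compare a $\zeta$-run, whose probes have $|\theta-\theta^*|\le\rho$, with the unperturbed run that has the same parameters. Every formula is $3$-Lipschitz in the maximum norm, and copies are $1$-Lipschitz. By construction, a path that avoids restored units contains at most $k=O(\log(B/(\rho\gamma_0)))$ units other than copies. Put $\zeta'=3^kD\zeta$, where $D$ is the depth, and choose $\zeta\ge1/\poly$ so that
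\[
2\zeta'+B\zeta\le\rho/50.
\]
We claim that restored units have no error, and that any other unit in layer $i$ has error at most $3^ji\zeta\le\zeta'$. Here $j$ is the largest number of non-copies on a path that ends at the unit and avoids restored units. This follows by induction on $i$. For a restored unit, the value before clipping is within $3\zeta'+\zeta\le2B$ of $\pm3B$, so clipping removes the error. This proves Part (2).

The arguments of a probe have error at most $\zeta'$, so its slope changes by at most $2\zeta'$ on $[-2,2]$. Without perturbations, $\pm F(\theta^*\pm\rho/2)\ge\rho/50$. This proves Part (1). \qed

\section{Proof of Lemma~\ref{lem:force}}\label{app:force}

For a vector $\Delta$ put $\Sigma=\sum_{k\ge1}\Delta_k$ and $\norm\Delta_*^2=\norm\Delta^2+\Sigma^2$. We first show that lessons control this norm with a constant independent of the width.

\begin{lemma}\label{lem:coercive}
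There is an absolute constant $c\in(0,1)$ such that, for every signal or working cell and every $\Delta=Q\Delta$,
\[
\E[\one_{C^{\rm les}}(\Delta\cdot\bar u)^2]\ge q_1\norm\Delta_*^2,\qquad q_1=c\pi\gamma_0^2/B^2.
\]
\end{lemma}

\begin{proof}
Write $s_\pm=\bar s\pm s'$. By \eqref{eq:s}, $|\bar s|\le B$ and $2\gamma_0\le|s'|\le\log3$. Then
\[
\Delta\cdot\bar u=s'\Big(a+\sum_{k\ge1}\Delta_kv_k\Big),\qquad a=(\Delta_0+\bar s\Sigma)/s'.
\]
Let $I$ be the set of at most four arguments of the cell, taken to be empty for labelled cells. Let $V\subseteq\{\pm1\}^I$ be the patterns that can be accepted. The set $V$ is closed under negation. It spans $\mathbb R^I$ in the following cases:
\begin{itemize}
\item for copy, $V=\{\pm1\}$;
\item for add, $V$ contains $(1,1,1)$, $(1,-1,-1)$ and $(-1,1,-1)$;
\item for mean, $V$ contains the four orthogonal vectors obtained by flipping one entry of $(1,1,1,-1)$.
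\end{itemize}
For a probe, $V$ spans the plane $\{v_1=v_2\}$, which contains $\Delta_I$. Writing $\gtrsim$ for an inequality up to an absolute constant, we obtain in all cases
\begin{equation}\label{eq:span}
\sum_{v_I\in V}(a+\Delta_I\cdot v_I)^2\gtrsim a^2+\norm{\Delta_I}^2.
\end{equation}

Let $\Delta'$ consist of the coordinates outside $I\cup\{0\}$, and let $\Sigma'$ be their sum. For each value of $v_\star$ and each $v_I\in V$, the corresponding part of $C^{\rm les}$ has probability $\gtrsim\pi$, because $\Pp(\tilde g=\pm1)\ge1/4$. On that part, the remaining $v_k$ are independent with mean $v_\star/2$ and variance $3/4$. The conditional mean of $(\Delta\cdot\bar u/s')^2$ is thus
\[
(a+\Delta_I\cdot v_I+v_\star\Sigma'/2)^2+\tfrac34\norm{\Delta'}^2.
\]
Summing over $v_\star$ and $v_I$, and using \eqref{eq:span},
\[
\E[\one_{C^{\rm les}}(\Delta\cdot\bar u)^2]\gtrsim\pi\gamma_0^2\big(a^2+\norm{\Delta_I}^2+\norm{\Delta'}^2+\Sigma'^2\big).
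\]
Finally, $\Sigma^2\le2\Sigma'^2+8\norm{\Delta_I}^2$ and $\Delta_0^2\le2s'^2a^2+2B^2\Sigma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:force}]
Write $u=u_{i-1}$. Two facts hold for all weights. First, $u$ is constant on the lessons $j\ge i+1$, since every earlier neuron sends them to its signal cell $0$. Second, on lesson $i$ with heads, $u$ is a function of $v$, since the input to layer $i-1$ is constant there and neuron $k$ uses signal cell $v_k$. As layer $i-1$ is settled, we also have
\begin{equation}\label{eq:close}
\norm{u-\bar u}_\infty\le\nu\quad\text{on }C^{\rm les}.
\end{equation}
For $i=1$ these statements hold with $u=\bar u=(1)$.

For Part (1), put $w'=w-\Delta$, which lies in the box. By convexity, $t\mapsto\nabla\cL_C(w'+t\Delta)\cdot\Delta$ is non-decreasing. It is therefore enough to treat $\norm\Delta=r/2$. In that case $\norm\Delta_1$, $|\Delta\cdot u|$ and $|\Delta\cdot\bar u|$ are all at most $1$.

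\paragraph{Part (1), signal cells}
Let the cell be labelled $e$. We claim that $\E[x\mid u,C]=\sigma(s_e)$. On $C^{\rm les}$ this follows from \eqref{eq:teach} and the second fact. On the rest of the cell, $u$ is constant by the first fact. If $e=0$, membership there depends only on the role. If $e=\pm$, it is decided by a variable that equals $g$ on tails and a fair sign on heads. This variable has the same joint law with $x$ as $\tilde g$. The claim follows, and gives
\[
\nabla\cL_C(w)\cdot\Delta=\E\big[\one_C\big(\sigma(s_e+\Delta\cdot u)-\sigma(s_e)\big)\Delta\cdot u\big]\ge\sigma'(B+1)\,\E[\one_{C^{\rm les}}(\Delta\cdot u)^2].
\]
By \eqref{eq:close}, $(\Delta\cdot u)^2\ge\frac12(\Delta\cdot\bar u)^2-K\nu^2\norm\Delta^2$ on $C^{\rm les}$, and \eqref{eq:params} gives $K\nu^2\le q_1/4$. By Lemma~\ref{lem:coercive}, the display is at least $q_2\norm\Delta^2/4=q_2r_0^2/16\ge\beta$.

\paragraph{Part (1), working cells}
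Let the neuron belong to block $m$. We split $\E[\one_C(\sigma(w\cdot u)-x)\Delta\cdot u]$ into the contributions of the lessons and of bucket $m$.

On the lessons, replacing $u$ by $\bar u$ changes the integrand by at most $\nu+\norm w_1\nu/4\le B\nu$, because $\norm w_1\le\norm{w'}_1+1\le2B+2$. There we have $w'\cdot\bar u=w^*\cdot\bar u\in[-B,B]$. By \eqref{eq:teach} and Lemma~\ref{lem:coercive}, the lessons contribute at least $q_2\norm\Delta_*^2-B\nu$.

On the bucket, take $G$ from \eqref{eq:agree} and write
\[
\Delta\cdot u=\Delta_0+G\Sigma+\sum_{k\in\text{block }m}\Delta_k(u_k-G)+\sum_{k\ge1,\ k\notin\text{block }m}\Delta_k(u_k-G).
\]
It follows that
\[
\E\big[|\Delta\cdot u|\ \big|\ \text{bucket }m\big]\le(2+B+2B\sqrt M)\norm\Delta_*\le4B\sqrt M\norm\Delta_*.
\]
This bound involves the width $M$ of one block rather than the width $K$ of the layer. Since $K\le2NM$, the choice of $N$ gives $4B\sqrt M/N\le q_2r_1/4$. Using $\norm\Delta_*\ge r_1/2$, we conclude that
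\[
\nabla\cL_C(w)\cdot\Delta\ge q_2\norm\Delta_*\Big(\norm\Delta_*-\frac{r_1}4\Big)-B\nu\ge\frac{q_2r_1^2}{16}\ge\beta.
\]

\paragraph{Part (2)}
We have $\nabla\cL_C(w)\cdot(\mathbf e_1-\mathbf e_2)=\E[\one_C(\sigma(w\cdot u)-x)(u_1-u_2)]$. By \eqref{eq:close}, the lessons contribute at most $2\nu\le\zeta/N$ in absolute value.

Conditioning on bucket $m$ does not change the law of $(z,\omega_1,\omega_2,x)$. On that bucket, the layers of block $m$ below $i$ form a $\zeta$-run to which Lemma~\ref{lem:compile} applies. Since $|\Delta\cdot u|\le\zeta$, the bucket contributes $2\Pp(\text{bucket }m)$ times a number within $B\zeta/4$ of $F(\theta)$. As $F$ is non-decreasing, $F(\theta)$ has the sign of $\theta-\theta^*$ and magnitude at least $B\zeta$. The whole expression therefore has this sign, and has magnitude at least $3B\zeta/(4N)-\zeta/N\ge2\zeta/N$. Multiplying by $|\theta-\theta^*|\ge\rho/2$ completes the proof.
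\end{proof}

\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}

With probability at least $1-3\delta$, both \eqref{eq:s} and the conclusion of Lemma~\ref{lem:compile} hold. Fix such a network.

Define \emph{reference weights} for the output neuron. On bucket $m$ they put weight $2^{-j}$ on the $j$th output unit of the active half of block $m$. On lessons they are zero. Their loss on any example is at most $B+1$. If all hidden layers are settled, Lemma~\ref{lem:compile} bounds their expected loss by
\begin{equation}\label{eq:ref}
\lambda+\eps/4+D\pi\log2\le\lambda+\eps/2.
\end{equation}

\paragraph{Part (1)}
Let $W$ be a $\kappa$-equilibrium, where
\[
\kappa=\min\Big\{\frac\beta4,\ \frac1{16e^{2B}K^2N},\ \frac\eps{2(N+1)}\Big\}.
\]
In each hidden layer, all idle cells for bucket $m$ have the same local loss. Let $G$ be the clipped output of one minimiser. Proposition~\ref{prop:basic} bounds each term in \eqref{eq:agree} by $4e^B\sqrt{N\kappa}\le1/K$. So every hidden layer agrees.

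Suppose that the layers below $i$ are settled. If a cell in layer $i$ has $\norm\Delta>r$, apply Lemma~\ref{lem:force} at the point $w-\Delta/2$ of the box. Convexity gives
\[
\cL_C(w)-\cL_C(w-\Delta/2)\ge\nabla\cL_C(w-\Delta/2)\cdot\Delta/2\ge\beta>\kappa,
\]
which is impossible. Next suppose that an active probe has $|\theta-\theta^*|>\rho$. Move $\theta$ halfway to $\theta^*$ while keeping $\Delta$ fixed. This stays in the box, since $|w_1+w_2|\le\sqrt2r_1$. By the second part of the lemma it lowers the loss by at least $\beta/2>\kappa$, which is again impossible.

By induction all hidden layers are settled. The output neuron has $N+1$ cells, so \eqref{eq:ref} gives $\cL(W)\le\lambda+\eps/2+(N+1)\kappa\le\lambda+\eps$.

\paragraph{Part (2)}
We use a drift lemma of a standard kind. Let $\E_t$ denote expectation given the first $t-1$ examples.

\begin{lemma}\label{lem:trap}
Let $X_t$ and $Y_t$ be vectors of norm at most $R$, determined by the first $t-1$ and the first $t$ examples respectively. Let $0<r\le R$ and $\delta'>0$. There are $t_0$, polynomial in $R,1/r,1/\beta,\eta,1/\delta'$, and an event of probability at least $1-\delta'$ on which the following holds. Suppose that $s\ge t_0$ and that for all $t\ge s$,
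\[
\text{\rm(i)}\ \ \norm{X_{t+1}}\le\norm{X_t-\eta_tY_t},\qquad\text{\rm(ii)}\ \ \norm{X_t}\ge r/2\ \Rightarrow\ X_t\cdot\E_tY_t\ge\beta.
\]
Then $\norm{X_t}\le r$ whenever $\sqrt t\ge\sqrt s+2R^2/(\beta\eta)$.
\end{lemma}

\begin{proof}
The martingale differences $Z_t=-2\eta_tX_t\cdot(Y_t-\E_tY_t)$ satisfy $|Z_t|\le4\eta_tR^2$. For each starting time $a$, Hoeffding's lemma shows that
\[
\exp\Big(\frac\beta{16R^4\eta_a}\sum_{j=a}^{t-1}\big(Z_j-\beta\eta_j/2\big)\Big)
\]
is a supermartingale. By Ville's inequality, the event
\[
\sum_{j=a}^{t-1}(Z_j-\beta\eta_j/2)\le r^2/4\qquad\text{for all }t\ge a\ge t_0
\]
fails with probability at most $\sum_{a\ge t_0}\exp(-\beta r^2\sqrt a/(64R^4\eta))$. Choose $t_0$ so that this is at most $\delta'$ and $\eta_{t_0}\le\min\{\beta/R^2,r/(4R)\}$.

If $j\ge s$ and $\norm{X_j}\ge r/2$, then (i) and (ii) give $\norm{X_{j+1}}^2\le\norm{X_j}^2-\beta\eta_j+Z_j$. If this applies to all $j\in[a,t)$, then on our event
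\[
\norm{X_t}^2\le\norm{X_a}^2+\frac{r^2}4-\frac\beta2\sum_{j=a}^{t-1}\eta_j.
\]
For $t$ as in the statement, $\sum_{j=s}^{t-1}\eta_j\ge4R^2/\beta$, so the right side would be negative for $a=s$. Hence there is a last time $a-1\in[s,t)$ with $\norm{X_{a-1}}<r/2$. Then $\norm{X_a}\le3r/4$, and the display gives $\norm{X_t}^2\le9r^2/16+r^2/4<r^2$.
\end{proof}

Under OGD, the idle cells for bucket $m$ in one layer start equal and receive identical updates. So every hidden layer agrees at all times.

Let $\nabla_t$ be the stochastic gradient of a cell in round $t$, and take $R=3B\sqrt K$. We apply Lemma~\ref{lem:trap} to two kinds of process, increasing $t_0$ so that $\eta_{t_0}\le1/(4B)$.

For a signal or working cell, take $X_t=Q(w^{(t)}-w^*)$ and $Y_t=Q\nabla_t$, with its radius $r$. Condition (i) holds because $w^*$ lies in the box. For a probe we also use that the first two coordinates contribute $(w_1+w_2)^2/2$ to $\norm{X_t}^2$, and that $|[w_1]+[w_2]|\le|w_1+w_2|$. Condition (ii) holds whenever the earlier layers are settled, by Lemma~\ref{lem:force}.

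For an active probe, also take $X_t=\theta^{(t)}-\theta^*$ and $Y_t=\nabla_t\cdot(\mathbf e_1-\mathbf e_2)$, with radius $\rho$. Suppose that the earlier layers are settled and that its residual has norm at most $r_1$. Then (ii) holds by Lemma~\ref{lem:force}. Before projection, the updated weights satisfy $|w_1+w_2|\le\sqrt2r_1+2B\eta_t\le1$. If either weight is clipped, then $\theta$ keeps its sign, and $|\theta|$ decreases but remains at least $2B-1>|\theta^*|$. So (i) holds too.

Work on the intersection of the events for these processes, of which there are at most $6DK$. If the layers below $i$ are settled from time $s\ge t_0$ onwards, two applications of the lemma show that layer $i$ is settled whenever $\sqrt t\ge\sqrt s+4R^2/(\beta\eta)+1$. The delays add rather than multiply. All hidden layers are therefore settled at all times
\[
t\ge t_1=\Big(\sqrt{t_0}+D\Big(\frac{4R^2}{\beta\eta}+2\Big)\Big)^2.
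\]
Choose $\delta'$ so that $6DK\delta'(B+1)=\eps/4$. Whether the layers are settled in round $t$ is determined before example $t$ is drawn. By \eqref{eq:ref}, the expected cumulative loss of the reference weights is at most $n(\lambda+3\eps/4)+(B+1)t_1$.

For any sequence of convex losses, OGD with steps $\eta/\sqrt t$ has regret $O((R_1^2/\eta+\eta R_2^2)\sqrt n)$, where $R_1$ is the diameter of the domain and $R_2$ bounds the gradients \citep{Z}. Summing over its cells, the output neuron has regret $O(NKB^2(\eta+1/\eta)\sqrt n)$ against the reference weights. Dividing by $n$ proves the claim. \qed

\section{Proofs of Theorem~\ref{thm:cap} and Corollary~\ref{cor:fixed}}\label{app:cap}

\paragraph{Sufficiency}
Run the hint procedure, and apply Theorem~\ref{thm:sim} to its list and to the SQ algorithm, using $\eps/2$ and $\delta/4$ throughout. This covers every $P$ with $H(P)>\cL^*(P)+\eps/2$. For the remaining $P$, the output neuron can predict the clipped logit of $\Pp(x=1)$ using its bias. Every $\kappa$-equilibrium then has loss at most $H(P)+e^{-B}+(N+1)\kappa\le\cL^*(P)+\eps$.

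\paragraph{SQ learnability is necessary}
Sample the network, and let $K$ bound the length of its weight vectors. We compute a $\kappa$-equilibrium layer by layer, using the standard SQ implementation of convex optimisation \citep{FGV}.

Each coordinate of $\nabla\cL_C$ is the expectation of an efficiently computable function of $(z,\xi,x)$ bounded by $B$. Average this function over polynomially many freshly sampled tags, and query the result. By Hoeffding's inequality, this estimates the coordinate to within $\kappa/(4bK)$ with high probability. After $n$ steps of projected gradient descent with these estimates, the average iterate is suboptimal by at most $\kappa/2+O(bBK/\sqrt n)$. Polynomially many steps and bits of precision therefore give a $\kappa$-equilibrium $W$.

Output the average of the network's logit over polynomially many sampled tags. By convexity of $\ell$ and Hoeffding's inequality, its loss is at most $\cL(W)+\eps$ with high probability. Rescaling $\eps$ and $\delta$ gives the required algorithm.

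\paragraph{Hints are necessary}
Choose weights layer by layer so that all outputs are constant. Given the constant input $u$ of a layer, give all its cells one vector minimising $\E\,\ell(w\cdot u,x)$ over the box. The resulting network has loss at least $H(P)$. Moreover, for every $w$,
\[
\cL_C(w)=\Pp(C)\,\E\,\ell(w\cdot u,x)-\Cov(\one_C,x)\,w\cdot u.
\]
So these weights are a $\kappa$-equilibrium unless some cell has $|\Cov(\one_C,x)|>\gamma:=\kappa/(2bBK)$.

If $H(P)>\cL^*(P)+\eps$, such a cell must exist with probability at least $1-\delta$. Its covariance is the average over $\xi$ of $\Cov(\one_C(\cdot,\xi),x)$. Hence $2\one_C(\cdot,\xi)-1$ is a $\gamma$-hint for at least a $\gamma/2$ fraction of tags. List these functions for all cells and for $\lceil(2/\gamma)\log(1/\delta)\rceil$ sampled tags. The list contains a hint with probability at least $1-2\delta$. \qed

\paragraph{Proof of Corollary~\ref{cor:fixed}}
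We show that SQ learnability implies hints, by the familiar device of answering queries as if the label were independent of the input \citep[see][]{DF}. Let $\mu$ be the law of $z$, and let $\cA$ have accuracy $\eps/2$ and tolerance $\tau$. For each $p$ in a $\tau/8$-net of $[0,1]$, run $\cA$ with answers estimated to within $\tau/4$ by sampling from $\mu\otimes\mathrm{Bernoulli}(p)$. Round its hypothesis to $\hat h=B\sum_j2^{-j}h_j$ as in Appendix~\ref{app:compile}, with $B=\lceil\log(8/\eps)\rceil$. List all the bits $h_j$ and both restrictions $\phi_0,\phi_1$ of every query. Put $\gamma=\min\{\tau/4,\eps/(4B)\}$.

Consider the run in which $p$ is nearest to $\bar p=\Pp(x=1)$. Define a valid oracle for $P$ that gives the simulated answer when this is valid, and the exact answer otherwise. Except with probability $2\delta$, the sampling is accurate and $\cA$ succeeds against this oracle. Suppose in addition that the list has no $\gamma$-hint. Since
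\[
\E_P\phi=\E_{\mu\otimes\mathrm{Bernoulli}(\bar p)}\phi+\Cov(\phi_1-\phi_0,x),
\]
all simulated answers are valid for $P$. Hence $\cL(\hat h)\le\cL^*(P)+3\eps/4$. But also
\[
\cL(\hat h)\ge H(P)-|\Cov(\hat h,x)|\ge H(P)-\eps/4.
\]
Thus $H(P)\le\cL^*(P)+\eps$. So the problem has hints, and Theorem~\ref{thm:cap} applies. \qed

\section{Proofs for the Applications}\label{app:examples}

\paragraph{Hints are needed}
Take $d$ to be a power of two. One query of tolerance $1/(2d)$ for each index identifies $S$, so the problem is SQ learnable. For a Boolean function $g$, let $\hat g_{j,e}(S)$ be the Fourier coefficients of $g(j,e,\cdot)$. By Jensen's inequality and Parseval's identity,
\[
\sum_{S\ne\emptyset}\Cov_S(g,x)^2\le\frac1{4d}\sum_{j,e}\sum_S\hat g_{j,e}(S)^2=\frac12.
\]
So $g$ is a $\gamma$-hint for at most $1/(2\gamma^2)$ sets $S$. A random list of polynomial length therefore fails for some $S$, and Theorem~\ref{thm:cap} applies.

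\paragraph{Feature learning}
The extra bit $f$ is a $0.01$-hint, so Theorem~\ref{thm:sim} gives the upper bound. For the lower bound, let $h_0=f\logit(0.51)$. Then $\sigma(h_0)=\E[x\mid f]$ and $\cL(h_0)>0.69$. By convexity,
\[
\cL(h)\ge\cL(h_0)-\E[(x-\sigma(h_0))h]\ge\cL(h_0)-\frac{0.51\cdot0.49}d\sum_{j,e,f}|\hat h_{j,e,f}(S)|.
\]
For fixed $(j,e,f)$, the restriction of $h$ lies in a fixed space of dimension at most $k$. Its coefficient at $S$ is at most $\Lambda$ times the norm of the projection of that parity onto the space. The squares of these norms sum to at most $k$. Averaging over non-empty $S$ gives the bound.

\paragraph{Unknown distributions}
Decision lists are SQ learnable to any classification error \citep{Kearns}, and scaling the classifier gives small logarithmic loss. Suppose they had hints, with $\eps=\delta=1/2$ and $\gamma\le1/2$, and add the constant function to the list. Either $|\E(2x-1)|\ge\gamma$, or $H(P)>1/2$ and any $\gamma$-hint has $|\E[g(z)(2x-1)]|\ge\gamma$. So for every decision list and input distribution, with probability at least $1/2$ some listed function has correlation at least $\gamma$ with the label.

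A class admitting such a random list, with $m$ functions and correlation $1/m$, has margin complexity at most $4m^{3/2}$. This result goes back to \citet{Feldman} and is stated in this form by \citet{DF}. Decision lists have margin complexity $2^{\Omega(d^{1/3})}$ \citep{BVW}, a contradiction. \qed

\end{document}
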